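\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Flat Priors and the Limits of Agreement and No-Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a shared conditional probability space (R\'enyi, 1955) generated by an unbounded measure can do the work of a common prior. Two strictly risk-averse agents hold the flat prior on a parameter in $\R^d$ and privately observe the parameter with i.i.d.\ additive noise. Suppose the noise is symmetric and has nonsingular covariance and an exponential moment. We prove that the No-Trade Theorem (Milgrom and Stokey, 1982), for bounded incentive-compatible trades, holds if and only if $d+k\le4$. Here $k$ is the number of dimensions that remain after the largest independent Gaussian factor is split off from the noise. Above this threshold, there is a bet that both agents strictly prefer to no trade at every value of their signals. With Gaussian noise, speculation therefore begins in dimension five. By contrast, the Agreement Theorem (Aumann, 1976) and the convergence of dialogues to consensus hold almost everywhere, in every dimension, if the tail probabilities of the noise are $O(r^{-d})$. The exponent $d$ is sharp.
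\end{abstract}

\section{Introduction}\label{sec:1}

R\'enyi (1955) designed conditional probability spaces (CPSs) so that an unbounded measure could serve as a prior. The leading example is Lebesgue measure on $\R^d$, the flat prior. Economists use it routinely in models where agents see a fundamental with additive noise, including global games and beauty contests (Morris and Shin, 2002, 2003). In these models, every posterior is an ordinary probability measure, and agents with the same information have the same beliefs. The flat prior thus appears to be a harmless form of the common-prior assumption.

Three classical theorems describe the force of that assumption: (i) commonly known posteriors are equal (Aumann, 1976), (ii) agents who keep announcing their posteriors reach consensus (Geanakoplos and Polemarchakis, 1982), and (iii) private information alone cannot make strictly risk-averse agents trade (Milgrom and Stokey, 1982). Yang and Brandenburger (2026) recently showed that, on a finite state space and under introspection and closure conditions, (i) survives when the common prior is replaced by CPSs that coincide on shared information. They raise the question of infinite spaces, which is where R\'enyi's unbounded measures live. There the classical proofs break down. They average over an event that is common knowledge, and this event may have infinite measure.

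It is known that something can go wrong. The two-envelope problem is a familiar warning (Nalebuff, 1989). Feinberg (2000) and Lehrer and Samet (2014) study how the equivalence between common priors and the absence of bets changes on countable type spaces. Hellman (2014) shows that a countable space with only an improper common prior may or may not admit a bounded bet that is always favorable to all agents. These results concern risk-neutral agents and bets that can be written directly on private information. Morris (1994) introduces incentive constraints, for agents with different proper priors. To our knowledge, the status of (ii) and (iii) in the flat-prior model itself has not been determined.

We consider two agents, with smooth strictly concave utility and riskless initial wealth, who privately observe a parameter $\theta\in\R^d$ with i.i.d.\ noise. A trade specifies bounded transfers that depend on $\theta$ and on the agents' reports, and it receives no subsidy. Let $k$ be the dimension of the part of the noise that is left once its largest independent Gaussian factor has been removed.

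We prove the following: \textit{Assume the noise is symmetric and has nonsingular covariance and an exponential moment. If $d+k\le4$, every incentive-compatible and individually rational trade is zero almost everywhere. If $d+k\ge5$, there is an incentive-compatible trade that each agent strictly prefers to no trade, whatever signal the agent receives.}

So, two agents with the same prior, equally accurate information, and no risk to hedge can commonly know that they both want to bet against each other. This never happens in dimensions one and two, and it always happens from dimension five on. In dimension four, Gaussian noise is the only noise in our class that prevents it. The degree of risk aversion has no effect on the threshold.

The bet is a forecasting contest in which each agent expects to outscore the other. Under a proper prior this expected advantage averages to zero, so that gains at some signals are offset by losses at others. Under a flat prior the losses can be pushed off to infinity, and the question is whether this can be done at an acceptable cost in risk. Our key step is to show that truthful scoring rules can shift the advantage along the signal space at first order in every non-Gaussian direction. In a Gaussian direction, incentive compatibility cancels the first-order effect and leaves one of second order. This is why non-Gaussian dimensions count twice.

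The closest precedents are in statistics. Stein (1956) found that the flat-prior estimator of a normal mean is inadmissible from dimension three on, and Brown (1971) and Eaton (1992) tied admissibility to the recurrence of Markov processes. Johnstone (1988) found the critical dimension five in the estimation of loss, through a second-order differential inequality with the same scaling as ours. These are one-person problems with no incentive constraints. In our model the threshold is three for every admissible noise when signals can be verified, and it is incentives that move it.

Theorems (i) and (ii) turn out to be sturdier than (iii). We show that they hold almost everywhere, whatever further information the agents acquire, if the probability that the noise exceeds $r$ is $O(r^{-d})$. For Student noise with fewer than $d$ degrees of freedom, however, a dialogue can end in permanent and nearly total disagreement.

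Section \ref{sec:2} sets out the model and gives a first example of speculation. Section \ref{sec:3} establishes the threshold for trade. Section \ref{sec:4} states the results on agreement, which are proved in the Appendix. Section \ref{sec:5} treats verifiable signals and lotteries and lists open questions.

\section{Framework}\label{sec:2}

Fix a probability measure $\nu$ on $\R^d$, and let $\ep,\ep_A,\ep_B$ be independent with law $\nu$. The symbols $\E$ and $\Prob$ refer to these variables. A state is a triple $(\theta,x_A,x_B)\in\Omega=(\R^d)^3$. Alice observes $x_A=\theta+\ep_A$ and Bob observes $x_B=\theta+\ep_B$. All events and functions are Borel.

\begin{Def}
The \textbf{flat prior} is the measure $\mu$ on $\Omega$ given by:
\begin{equation}
\int f\,d\mu=\int_{\R^d}\E f(\theta,\theta+\ep_A,\theta+\ep_B)\,d\theta .
\end{equation}
Its \textbf{conditional probability space} assigns to each event $G$ with $0<\mu(G)<\infty$ the probability measure $p_G=\mu(\,\cdot\cap G)/\mu(G)$.
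\end{Def}

Both agents use this CPS. Alice's posterior expectation at signal $x$ is:
\begin{equation}
\E_A[f\mid x]=\E f(x-\ep_A,\;x,\;x-\ep_A+\ep_B),
\end{equation}
and Bob's is defined symmetrically. For $f$ nonnegative or integrable, translation invariance gives:
\begin{equation}\label{eq:disint}
\int f\,d\mu=\int_{\R^d}\E_i[f\mid x]\,dx\qquad(i=A,B).
\end{equation}
In particular, the CPS conditional on $\{x_i\in Y\}$ is the average of $i$'s posteriors over $Y$.

Agent $i$ has a utility function $u_i$ for net transfers, defined and twice continuously differentiable on an open interval around $0$, with $u_i'>0$ and $u_i''<0$. We normalize $u_i(0)=0$ and $u_i'(0)=1$.

\begin{Def}
A \textbf{trade} is a pair of functions $t_i(\theta,r_A,r_B)$ of the parameter and of reports $r_A,r_B\in\R^d$, such that $t_A+t_B\le0$ and each $t_i$ takes values in a compact subset of the domain of $u_i$.
\end{Def}

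If Bob reports his signal, then Alice's expected utility from report $r$ at signal $x$ is:
\begin{equation}
W_A(r,x)=\E_A\bigl[u_A(t_A(\theta,r,x_B))\mid x\bigr].
\end{equation}
Define $W_B$ in the same way, and let $V_i(x)=W_i(x,x)$.

\begin{Def}
A trade is \textbf{incentive compatible} if $W_i(r,x)\le V_i(x)$ for all $i,r,x$. It is \textbf{individually rational} if $V_i(x)\ge0$ for all $i,x$, and \textbf{strictly agreeable} if $V_i(x)>0$ for all $i,x$. It is \textbf{null} if $t_A(\theta,x_A,x_B)=t_B(\theta,x_A,x_B)=0$ for $\mu$-almost every state.
\end{Def}

With a proper common prior, every individually rational trade is null. Indeed, the sum of the two utilities has nonnegative expectation, while strict concavity makes it negative wherever a transfer is nonzero. This is the No-Trade Theorem for our economy. The next example shows what can happen under $\mu$.

\begin{Ex}\label{ex:1}
Let $d=3$, let $\nu$ be standard normal, and let $u_i(t)=\log(1+t)$. Set:
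\begin{equation}
t_A=-t_B=\frac X2,\qquad X=\frac{|r_B|-|r_A|}{|r_A|+|r_B|},
\end{equation}
with $0/0=0$. Given $x_A=x\ne0$, Bob's signal is $x+D$, where $D=\ep_B-\ep_A$ is spherically symmetric. Newton's shell theorem gives $\E|x+D|^{-1}=\E\max(|x|,|D|)^{-1}<|x|^{-1}$. By concavity and Jensen's inequality:
\begin{equation}
V_A(x)\ge\tfrac12\E_A[\log(1+X)\mid x]\ge\tfrac12\log\frac{2}{1+|x|\,\E|x+D|^{-1}}>0.
\end{equation}
Clearly $V_A(0)>0$ too, and Bob's position is symmetric. The trade is strictly agreeable.
\end{Ex}

This trade cannot be carried out when signals are private, since each agent would report $0$. Whether some other trade can be carried out depends on the following feature of the noise.

\begin{Def}
The law $\nu$ is \textbf{regular} if $\ep$ and $-\ep$ have the same law, $\E e^{c|\ep|}<\infty$ for some $c>0$, and the covariance matrix is nonsingular. Its \textbf{non-Gaussian dimension} is the least $k$ such that, after an invertible linear change of coordinates, $\ep=(\ep',\ep'')\in\R^k\times\R^{d-k}$ with $\ep''$ standard normal and independent of $\ep'$.
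\end{Def}

This is the decomposition used in non-Gaussian component analysis (Blanchard et al., 2006). Gaussian noise has $k=0$, and bounded noise has $k=d$.

\section{Main Result}\label{sec:3}

Throughout this section, $\nu$ is regular with non-Gaussian dimension $k$, and $g=d-k$. A linear change of coordinates only multiplies the flat prior by a constant. We may therefore assume that $\ep=(\ep',\ep'')$ as above and that $\ep'$ has identity covariance. We write $z=(z',z'')$ for any $z\in\R^d$. Single and double primes on differential operators indicate the block of coordinates on which they act. If $k=0$ or $g=0$, the corresponding terms are absent. The letters $c$ and $C$ denote positive constants that may change from line to line.

We begin with the impossibility of trade. For $R\ge1$, let:
\begin{equation}
\Phi_R(z)=\bigl(1+R^{-4}|z'|^2+R^{-2}|z''|^2\bigr)^{-d}.
\end{equation}
Direct calculation shows that, with constants independent of $R$:
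\begin{equation}\label{eq:Phi}
\int\Phi_R=CR^{d+k},\qquad |\nabla'\Phi_R|+|(\nabla'')^2\Phi_R|\le CR^{-2}\Phi_R,\qquad \Phi_R(z+h)\le(1+|h|)^{2d}\Phi_R(z).
\end{equation}
Given a trade, let $U_i=u_i(t_i(\theta,x_A,x_B))$. The first lemma is an envelope argument in the manner of Milgrom and Segal (2002).

\begin{lemma}\label{lem:envelope}
If a trade is incentive compatible, then for $i=A,B$:
\begin{equation}\label{eq:envelope}
\int\bigl[\Phi_R(x_i)+\nabla''\Phi_R(x_i)\cdot(\theta''-x_i'')\bigr]U_i\,d\mu=\int(\Phi_R-\Delta''\Phi_R)\,V_i\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Take $i=A$. At signal $x$, the vector $\theta''$ is normal with mean $x''$ and identity covariance, and it is independent of $(\ep_A',\ep_B)$. So, $W_A(r,x)$ is, as a function of $x''$, the convolution of a bounded function with the normal density. Differentiating the density gives:
\begin{equation}
\nabla''_xW_A(r,x)=\E_A\bigl[u_A(t_A(\theta,r,x_B))(\theta''-x'')\mid x\bigr],
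\end{equation}
which is bounded uniformly in $r$ and $x$. Hence $V_A=\max_rW_A(r,\cdot)$ is Lipschitz in $x''$, and for each $x'$ it is differentiable at almost every $x''$. The function $V_A-W_A(x,\cdot)$ has a minimum at $x$. At a point of differentiability we therefore have $\nabla''V_A(x)=\E_A[U_A(\theta''-x'')\mid x]$. By Equation \ref{eq:disint}, the left-hand side of Equation \ref{eq:envelope} equals $\int(\Phi_RV_A+\nabla''\Phi_R\cdot\nabla''V_A)\,dx$. Now integrate by parts in $x''$. This is valid because $V_A$ and $\nabla''V_A$ are bounded and the derivatives of $\Phi_R$ are integrable.
\end{proof}

The next step approximates the flat prior by finite measures, as in Blyth (1951). The critical case $d+k=4$ is handled as in the test-function method of Mitidieri and Pohozaev (2001).

\begin{lemma}\label{lem:notrade}
If $d+k\le4$, every incentive-compatible and individually rational trade is null.
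\end{lemma}

\begin{proof}
On the range of the transfers, $u_i(t)\le t-ct^2$ and $|u_i(t)|\le C|t|$. Let $Q=-(U_A+U_B)$. This function is bounded and, since $t_A+t_B\le0$, it satisfies:
\begin{equation}\label{eq:Q}
Q\ge c\,(t_A^2+t_B^2),\qquad |U_i|\le C\sqrt Q.
\end{equation}
Let $w_i$ be the expression in square brackets in Equation \ref{eq:envelope}. For large $R$, Equation \ref{eq:Phi} gives $\Phi_R-\Delta''\Phi_R\ge0$. Lemma \ref{lem:envelope} and individual rationality then give $\int w_iU_i\,d\mu\ge0$.

Apply the mean value theorem between $\theta$ and $(x_i',\theta'')$, and Taylor's theorem between $(x_i',\theta'')$ and $x_i$. By Equation \ref{eq:Phi}:
\begin{equation}
|\Phi_R(\theta)-w_i|\le CR^{-2}\Phi_R(\theta)P,\qquad P=\bigl(1+|x_A-\theta|+|x_B-\theta|\bigr)^{2d+2}.
\end{equation}
It follows that:
\begin{equation}\label{eq:IR}
I_R:=\int\Phi_R(\theta)Q\,d\mu\le\sum_i\int\bigl(w_i-\Phi_R(\theta)\bigr)U_i\,d\mu\le CR^{-2}\int\Phi_R(\theta)P\sqrt Q\,d\mu.
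\end{equation}
Now $\int\Phi_R(\theta)P^2\,d\mu=CR^{d+k}\le CR^4$, so the Cauchy--Schwarz inequality yields $I_R\le C\sqrt{I_R}$. Since $I_R$ is finite, it is bounded in $R$. Since $\Phi_R\uparrow1$, we get $\int Q\,d\mu<\infty$.

Return to Equation \ref{eq:IR}, and this time use Cauchy--Schwarz only on $\{|\theta|>n\}$:
\begin{equation}
I_R\le CR^{-2}\int_{|\theta|\le n}P\sqrt Q\,d\mu+C\Bigl(\int_{|\theta|>n}Q\,d\mu\Bigr)^{1/2}.
\end{equation}
Letting $R\to\infty$ and then $n\to\infty$ gives $\int Q\,d\mu=0$. By Equation \ref{eq:Q}, the trade is null.
\end{proof}

We turn to the construction of trades. These will pay each agent according to the difference between two scores, like the competitive scoring rules of Kilgour and Gerchak (2004).

\begin{Def}
A \textbf{score} is a bounded function $s(r,\theta)$. It is \textbf{proper} if $\E s(r,x-\ep)\le\E s(x,x-\ep)$ for all $r,x$. Its \textbf{edge} and its \textbf{risk} are:
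\begin{equation}
\Gamma_s(x)=\E_A[s(x_A,\theta)-s(x_B,\theta)\mid x],\qquad\Lambda_s(x)=\E_A[s(x_B,\theta)^2\mid x].
\end{equation}
\end{Def}

The edge is the amount by which Alice expects to outscore Bob. By symmetry, it is also the amount by which Bob, at signal $x$, expects to outscore Alice. Sums of proper scores are proper, $\Gamma_s$ is linear in $s$, and $\sqrt{\Lambda_s}$ is subadditive in $s$.

\begin{lemma}\label{lem:contest}
Suppose there is a proper score with $\Gamma_s>0$ and $\Lambda_s\le C\Gamma_s$ everywhere. Then there is an incentive-compatible and strictly agreeable trade.
\end{lemma}

\begin{proof}
Choose $K>0$ so that $u_i^{-1}(v)\le v+Kv^2/16$ for both agents and all $v$ near $0$. Write $s_i=s(r_i,\theta)$. For small $\beta>0$, define transfers by:
\begin{equation}\label{eq:contest}
u_A(t_A)=\beta(s_A-s_B)-K\beta^2s_B^2,\qquad u_B(t_B)=\beta(s_B-s_A)-K\beta^2s_A^2.
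\end{equation}
If $K\beta\sup|s|\le1$, then $u_i(t_i)^2\le8\beta^2(s_A^2+s_B^2)$, and so:
\begin{equation}
t_A+t_B\le-K\beta^2(s_A^2+s_B^2)+\tfrac K{16}\cdot16\beta^2(s_A^2+s_B^2)=0.
\end{equation}
Thus Equation \ref{eq:contest} defines a trade. Agent $i$'s report affects $i$'s utility only through the term $\beta s_i$, so properness gives incentive compatibility. Finally, $V_i=\beta\Gamma_s-K\beta^2\Lambda_s\ge\beta(1-KC\beta)\Gamma_s$, which is positive for small $\beta$.
\end{proof}

The next lemma is where the absence of a Gaussian factor in $\ep'$ is used.

\begin{Def}
A \textbf{local score} is a score $\sigma$ on $\R^k$, proper for the noise $\ep'$, such that $\sup_\theta|\sigma(r,\theta)|=O(|r|^{-n})$ as $|r|\to\infty$, for every $n$. Its \textbf{drift} is the vector:
\begin{equation}
b(\sigma)=\int_{\R^k}\E\bigl[\ep'\,\sigma(r,r-\ep')\bigr]\,dr.
\end{equation}
\end{Def}

\begin{lemma}\label{lem:drift}
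Every vector in $\R^k$ is the drift of a local score.
\end{lemma}

\begin{proof}
The local scores form a convex cone on which $b$ is linear. By symmetry of $\ep'$, if $\sigma$ is a local score then so is $\sigma(-r,-\theta)$, and its drift is $-b(\sigma)$. The drifts therefore form a linear subspace. Suppose some unit vector $e$ is orthogonal to this subspace.

For a Schwartz function $f$ on $\R^k$, define the Schwartz functions:
\begin{equation}
m(r)=\E f(r-\ep'),\qquad n(r)=\E\bigl[(e\cdot\ep')f(r-\ep')\bigr].
\end{equation}
Suppose first that $f$ is real and $|f|\le1/3$. The functions $\Psi_\pm(a)=a^2\pm a^3$ are convex on $[-1/3,1/3]$. Following Savage (1971), set:
\begin{equation}
\sigma_\pm(r,\theta)=\Psi_\pm(m(r))+\Psi_\pm'(m(r))\bigl(f(\theta)-m(r)\bigr).
\end{equation}
By convexity, $\E\sigma_\pm(r,x-\ep')\le\Psi_\pm(m(x))$, with equality at $r=x$. Also $|\sigma_\pm(r,\theta)|\le C|m(r)|$. So, these are local scores. Since $\E\ep'=0$, we have $0=e\cdot b(\sigma_\pm)=\int(2m\pm3m^2)n$, and therefore $\int m^2n=0$. By homogeneity, this holds for every real Schwartz function $f$. Polarizing and extending by linearity, we obtain, for all complex Schwartz functions $f_1,f_2,f_3$:
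\begin{equation}
\int\bigl(n_1m_2m_3+m_1n_2m_3+m_1m_2n_3\bigr)=0.
\end{equation}

Let $\chi(\xi)=\E e^{-\mathrm i\xi\cdot\ep'}$, which is real and even, and let $\chi_e$ be its derivative in the direction $e$. The Fourier transforms of $m$ and $n$ are $\chi\hat f$ and $\mathrm i\chi_e\hat f$. Writing $\zeta=-\xi-\eta$, the last equation becomes:
\begin{equation}
\iint\bigl[\chi_e(\xi)\chi(\eta)\chi(\zeta)+\chi(\xi)\chi_e(\eta)\chi(\zeta)+\chi(\xi)\chi(\eta)\chi_e(\zeta)\bigr]\hat f_1(\xi)\hat f_2(\eta)\hat f_3(\zeta)\,d\xi\,d\eta=0.
\end{equation}
Take $\hat f_1,\hat f_2$ to be arbitrary smooth functions of compact support, and $\hat f_3=1$ on a large ball. We conclude that the expression in square brackets vanishes identically.

Near the origin $\chi\ne0$, and the odd function $\psi=\chi_e/\chi$ thus satisfies $\psi(\xi+\eta)=\psi(\xi)+\psi(\eta)$. Differentiating in $\eta$ at $0$ shows that $\nabla\psi$ is constant there. Since $\ep'$ has identity covariance, $\nabla\psi(0)=-e$. Hence $\chi_e(\xi)=-(e\cdot\xi)\chi(\xi)$ near the origin. The exponential moment makes $\chi$ real analytic, so this identity holds on all of $\R^k$. Solving it gives $\chi(ae+\xi)=\exp(-a^2/2)\chi(\xi)$ for $a\in\R$ and $\xi\perp e$. That is, $e\cdot\ep'$ is standard normal and independent of the projection of $\ep'$ on $e^\perp$. This contradicts the minimality of $k$.
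\end{proof}

To assemble scores on the whole space, we need to keep track of decay at infinity. Let:
\begin{equation}
T=1+|z''|^2,\qquad N=|z'|^2+T^2,\qquad\rho=N^{1/4}\ge1.
\end{equation}
Let $\cS^m$ be the class of smooth functions $f$ such that, for all multi-indices $a,b$:
\begin{equation}
|\partial_{z'}^a\partial_{z''}^bf|\le C_{ab}\,\rho^{-m-2|a|-|b|}.
\end{equation}
A family is bounded in $\cS^m$ if the constants $C_{ab}$ can be chosen uniformly. The coordinates of $z'$ lie in $\cS^{-2}$ and those of $z''$ in $\cS^{-1}$. The product and chain rules give $\cS^m\cS^n\subseteq\cS^{m+n}$, $T\in\cS^{-2}$, and $\rho^{-m}\in\cS^m$. We also have $\rho(z+h)\le C(1+|h|)\rho(z)$, and so, for $m\ge0$:
\begin{equation}\label{eq:peetre}
\rho(z+h)^{-m}\le C(1+|h|)^m\rho(z)^{-m}.
\end{equation}
For a smooth function $Z$, write:
\begin{equation}
\mathcal B(Z)=\sum_{j,l=k+1}^d\partial_j\partial_l(\partial_jZ\,\partial_lZ).
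\end{equation}

In the next two lemmas we change units, so that agent $i$'s noise becomes $(\delta\ep_i',\sqrt\delta\,\ep_i'')$ for some $\delta\in(0,1]$. We call this the \textbf{$\delta$-model}. Properness, edge, and risk refer to this model, and no constant depends on $\delta$.

\begin{lemma}\label{lem:first}
Let $F:\R^d\to\R^k$ have components in $\cS^{5/2}$. The $\delta$-model has a proper score $s$ with:
\begin{equation}
|\Gamma_s-\delta\dv'F|\le C\delta^{3/2}\rho^{-9/2},\qquad\Lambda_s\le C\rho^{-5}.
\end{equation}
\end{lemma}

\begin{proof}
For large $M$, each component $F_j=(F_j+M\rho^{-5/2})-M\rho^{-5/2}$ is a difference of nonnegative members of $\cS^{5/2}$. So, $F$ is a finite sum of fields $-wb$ with $0\le w\in\cS^{5/2}$ and $b\in\R^k$. It is enough to treat one such field. By Lemma \ref{lem:drift}, choose a local score $\sigma$ with drift $b$, and set:
\begin{equation}
s(r,\theta)=\delta^{-k}\int_{\R^k}w(v,\theta'')\,\sigma\Bigl(\frac{r'-v}\delta,\frac{\theta'-v}\delta\Bigr)dv.
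\end{equation}
This is bounded because $w$ is bounded and $\sigma$ is local. At signal $x$, the vectors $\theta'=x'-\delta\ep_A'$ and $\theta''$ are independent, so the expectation of the integrand factors. The first factor is nonnegative and does not involve $r$. The second is maximized at $r'=x'$. Hence $s$ is proper.

The substitution $v=x_i'-\delta\zeta$ gives:
\begin{equation}\label{eq:truth}
s(x_i,\theta)=\int w(x'+\delta h_i,\theta'')\,\sigma(\zeta,\zeta-\ep_i')\,d\zeta,\qquad h_A=-\zeta,\quad h_B=\ep_B'-\ep_A'-\zeta,
\end{equation}
where $x=x_A$. By Taylor's theorem and Equation \ref{eq:peetre}:
\begin{equation}
\bigl|w(x'+\delta h,\theta'')-w(x',\theta'')-\delta h\cdot\nabla'w(x',\theta'')\bigr|\le C\delta^2(1+|h|+|\ep_A|)^9\rho(x)^{-13/2}.
\end{equation}
Insert this expansion in Equation \ref{eq:truth}, and take the expected difference between $i=A$ and $i=B$. The vectors $\ep_A',\ep_B',\theta''$ are independent, and the first two have the same law. Therefore the zeroth-order terms cancel, as do the first-order terms containing $\zeta$. The term containing $-\ep_A'$ has mean zero, and the term containing $\ep_B'$ produces the drift. The remainder is integrable because $\sigma$ is local and the noise has all moments. We obtain:
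\begin{equation}
\bigl|\Gamma_s(x)+\delta\,b\cdot\E\nabla'w(x',x''-\sqrt\delta\,\ep'')\bigr|\le C\delta^2\rho(x)^{-13/2}.
\end{equation}
By the mean value theorem and Equation \ref{eq:peetre}, the expectation here differs from $\nabla'w(x)$ by at most $C\sqrt\delta\,\rho(x)^{-11/2}$. Since $\dv'(-wb)=-b\cdot\nabla'w$, the first estimate follows. Equations \ref{eq:peetre} and \ref{eq:truth} also give $|s(x_B,\theta)|\le C(1+|\ep_A|+|\ep_B|)^{5/2}\rho(x)^{-5/2}$, which yields the second.
\end{proof}

\begin{lemma}\label{lem:second}
Let $Z\in\cS^{1/4}$. The $\delta$-model has a proper score $s$ with:
\begin{equation}
|\Gamma_s-\delta\,\mathcal B(Z)|\le C\delta^2\rho^{-9/2},\qquad\Lambda_s\le C\rho^{-5}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_\delta f(z)=\E f(z',z''+\sqrt\delta\,\ep'')$, write $H=H_\delta$, and set:
\begin{equation}
s(r,\theta)=-\delta^{-1}\bigl(Z(\theta)-HZ(\theta',r'')\bigr)^2.
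\end{equation}
Given signal $x$ and given $\theta'$, the mean of $Z(\theta)$ is $HZ(\theta',x'')$. Since the mean minimizes squared error, $s$ is proper. Under the same conditioning, Alice's expected squared error is $H(Z^2)-(HZ)^2$ and Bob's is $H(Z^2)-2H(Z\cdot H^2Z)+H^2((HZ)^2)$, both evaluated at $(\theta',x'')$. Therefore:
\begin{equation}\label{eq:J}
\Gamma_s(x)=\delta^{-1}\E J(x'-\delta\ep',x''),\qquad J=(HZ)^2+H^2\bigl((HZ)^2\bigr)-2H(Z\cdot H^2Z).
\end{equation}

Let $L=\Delta''/2$. The heat equation and Taylor's theorem give:
\begin{equation}
Hf=f+\delta Lf+\tfrac12\delta^2L^2f+\tfrac12\int_0^\delta(\delta-v)^2H_vL^3f\,dv.
\end{equation}
The operators $H_v$ commute with derivatives. By Equation \ref{eq:peetre}, if $m\ge0$ and $f$ ranges over a bounded family in $\cS^m$, the last term is $\delta^3$ times a member of a bounded family in $\cS^{m+6}$. We may thus expand every $H$ in $J$ and discard all terms of order $\delta^3$ and higher, with a total error of at most $C\delta^3\rho^{-13/2}$.

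To find the remaining terms, fix $z'$ and regard each product as a function of two vectors $y_1,y_2\in\R^g$, restricted to $y_1=y_2$. Let $L_1=\frac12\nabla_1\cdot\nabla_1$, $L_2=\frac12\nabla_2\cdot\nabla_2$, and $L_0=\frac12(\nabla_1+\nabla_2)\cdot(\nabla_1+\nabla_2)$. These commuting operators represent $L$ acting on the first factor, on the second factor, and on the product. The expansion of $J$ is obtained by applying to $Z(z',y_1)Z(z',y_2)$ the power series:
\begin{equation}
e^{\delta(L_1+L_2)}+e^{\delta(2L_0+L_1+L_2)}-e^{\delta(L_0+2L_1)}-e^{\delta(L_0+2L_2)}.
\end{equation}
The coefficients of $1$ and $\delta$ vanish. The coefficient of $\delta^2$ is:
\begin{equation}
L_0^2-(L_1-L_2)^2=\bigl[\nabla_1\cdot(\nabla_1+\nabla_2)\bigr]\bigl[\nabla_2\cdot(\nabla_1+\nabla_2)\bigr],
\end{equation}
which produces $\mathcal B(Z)$. Hence $|J-\delta^2\mathcal B(Z)|\le C\delta^3\rho^{-13/2}$. Since $\mathcal B(Z)\in\cS^{9/2}$, averaging over $\ep'$ in Equation \ref{eq:J} changes $\mathcal B(Z)$ by at most $C\delta\rho^{-13/2}$. This proves the first estimate.

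Finally, the components of $\nabla''Z$ lie in $\cS^{5/4}$. The mean value theorem and Equation \ref{eq:peetre} give $|Z(\theta)-HZ(\theta',x_B'')|\le C\sqrt\delta\,(1+|\ep_A|+|\ep_B|)^3\rho(x)^{-5/4}$. The second estimate follows on taking fourth powers.
\end{proof}

It remains to choose $F$ and $Z$ so that the two edges have a positive sum. This is where the dimension enters.

\begin{lemma}\label{lem:flow}
Suppose either that $k\ge3$ and $g=0$, or that $k\le2$ and $g=5-2k$. Let $Z=4\rho^{-1/4}$. There is a field $F$ with components in $\cS^{5/2}$ such that:
\begin{equation}
\dv'F+\mathcal B(Z)\ge\tfrac1{12}\rho^{-9/2}.
\end{equation}
\end{lemma}

\begin{proof}
Define the commuting operators $\cD f=\dv'(z'f)$ and $\cR f=z''\cdot\nabla''f$. Let $\kappa_0=N^{-9/8}=\rho^{-9/2}$ and $\kappa=T^2N^{-17/8}$. Both lie in $\cS^{9/2}$, and differentiation gives:
\begin{equation}\label{eq:D0}
\cD\kappa_0=\bigl(k-\tfrac94\bigr)\kappa_0+\tfrac94\kappa.
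\end{equation}
If $k\ge3$ and $g=0$, we can therefore take $F=z'\kappa_0$.

Now let $k\le2$ and $g=5-2k$. Since $\nabla''Z=-TN^{-17/16}z''$, we have:
\begin{equation}
\mathcal B(Z)=\sum_{j,l>k}\partial_j\partial_l(\kappa z_jz_l)=(\cR+g)(\cR+g+1)\kappa.
\end{equation}
Put $\tau=|z''|^2/T$ and $\lambda=\frac92-2k>0$. On functions of $(z',T)$, the operator $\cR$ acts as $2\tau T\partial_T$. In these variables $\kappa$ is homogeneous of degree $-9/4$, so Euler's identity gives $T\partial_T\kappa=(k-\frac94)\kappa-\cD\kappa$. Since $\tau$ does not depend on $z'$:
\begin{equation}
\cR\kappa=-\lambda\tau\kappa-2\cD(\tau\kappa),\qquad\cR\tau=2\tau(1-\tau).
\end{equation}
Let $a=g+1-\lambda\tau=\frac32+\lambda(1-\tau)$. Then $(\cR+g+1)\kappa=a\kappa-2\cD(\tau\kappa)$, and applying $\cR+g$ yields:
\begin{equation}
\mathcal B(Z)=\bigl[a(a-1)-2\lambda\tau(1-\tau)\bigr]\kappa-\cD h,\qquad h=2a\tau\kappa+2(\cR+g)(\tau\kappa).
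\end{equation}
The expression in square brackets equals $\frac34+\lambda(\lambda+2)(1-\tau)^2$, which is at least $\frac34$. The functions $\tau\kappa=|z''|^2TN^{-17/8}$ and $\tau^2\kappa=|z''|^4N^{-17/8}$ lie in $\cS^{9/2}$, and $\cR$ preserves this class. So, $h\in\cS^{9/2}$, and $F=z'(h-\kappa_0/3)$ has components in $\cS^{5/2}$. By Equation \ref{eq:D0}:
\begin{equation}
\dv'F+\mathcal B(Z)\ge\tfrac34\kappa-\tfrac13\cD\kappa_0=\tfrac13\bigl(\tfrac94-k\bigr)\kappa_0\ge\tfrac1{12}\kappa_0,
\end{equation}
as required.
\end{proof}

The lemmas combine to give the exact range of validity of the No-Trade Theorem.

\begin{theorem}\label{thm:main}
Suppose the agents share the flat prior on $\R^d$, and the noise is regular with non-Gaussian dimension $k$. For any utility functions as in Section \ref{sec:2}:
\begin{enumerate}[label=(\roman*)]
\item if $d+k\le4$, every incentive-compatible and individually rational trade is null;
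\item if $d+k\ge5$, there is an incentive-compatible and strictly agreeable trade.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{lem:notrade}. For Part (ii), note that $2k+g=d+k\ge5$. If $k\ge3$, discard all the Gaussian coordinates. If $k\le2$, discard all but $5-2k$ of them. A proper score for the retained coordinates is also a proper score for the full model, with the same edge and risk. We may therefore assume that Lemma \ref{lem:flow} applies. Take $F$ and $Z$ from that lemma, and let $s$ be the sum of the scores in Lemmas \ref{lem:first} and \ref{lem:second}. In the $\delta$-model:
\begin{equation}
\Gamma_s\ge\delta\bigl(\tfrac1{12}-C\sqrt\delta\bigr)\rho^{-9/2},\qquad\Lambda_s\le C\rho^{-5}\le C\rho^{-9/2}.
\end{equation}
Fix $\delta$ small enough that the first bound is positive. Then $\Gamma_s>0$ and $\Lambda_s/\Gamma_s$ is bounded. Let $Mz=(\delta z',\sqrt\delta z'')$. The score $s(Mr,M\theta)$ is proper in the original model, with edge $\Gamma_s(Mx)$ and risk $\Lambda_s(Mx)$. Lemma \ref{lem:contest} completes the proof.
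\end{proof}

For Gaussian noise, the trade has a simple description.

\begin{Ex}
Let $d=5$ and let $\nu$ be standard normal. Fix a small $\delta>0$. Alice and Bob each submit a forecast of the number:
\begin{equation}
(1+\delta|\theta|^2)^{-1/8}.
\end{equation}
Each is scored by minus the squared error, and they are paid according to Equation \ref{eq:contest} with small stakes. Each does best to submit the posterior mean. At every pair of signals, each expects to be the better forecaster, by enough to compensate for the risk. With $d=4$, Theorem \ref{thm:main} says that no contest, and no other incentive-compatible trade, can tempt them in this way.
\end{Ex}

\section{Agreement and Dialogues}\label{sec:4}

We now drop the assumption that $\nu$ is regular, and allow the agents to have learned more than their signals. Let agent $i$'s information be any $\sigma$-field $\cI_i$ of events for which $x_i$ is measurable. Then $\mu$ is $\sigma$-finite on $\cI_i$, so conditional probabilities $\mu(\,\cdot\mid\cI_i)$ are defined almost everywhere. Write $C_i(G)=\{\mu(G\mid\cI_i)=1\}$ for the event that $i$ is certain of $G$.

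Fix an event $E$ and numbers $q_A,q_B$. We use the recursion of Yang and Brandenburger (2026):
\begin{align}
A^0&=\{\mu(E\mid\cI_A)=q_A\},& A^{n+1}&=A^n\cap C_A(B^n),\\
B^0&=\{\mu(E\mid\cI_B)=q_B\},& B^{n+1}&=B^n\cap C_B(A^n).
\end{align}

\begin{Def}
The probabilities $q_A,q_B$ are \textbf{common certainty} on $C^\infty=\bigcap_n(A^n\cap B^n)$. The \textbf{dialogue} about $E$ is the sequence of announcements $\pi_i^n=\mu(E\mid\cI_i^n)$, where $\cI_i^0=\cI_i$ and $\cI_i^{n+1}$ is generated by $\cI_i^n$, $\pi_A^n$, and $\pi_B^n$.
\end{Def}

Extra information matters here, since conditioning on a public event of infinite measure can turn the flat prior into a very different unbounded measure. A tail condition is enough to control all such events at once.

\begin{theorem}\label{thm:agree}
Suppose $\Prob(|\ep|>r)=O(r^{-d})$ as $r\to\infty$. For all $\cI_A,\cI_B$ as above and every event $E$:
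\begin{enumerate}[label=(\roman*)]
\item if $\mu(C^\infty)>0$, then $q_A=q_B$;
\item the announcements $\pi_A^n$ and $\pi_B^n$ converge almost everywhere to the same limit.
\end{enumerate}
\end{theorem}

Regular noise satisfies this condition. So, when $d+k\ge5$, the agents of Theorem \ref{thm:main} want to bet even though they cannot agree to disagree. The next result shows that the exponent $d$ cannot be lowered.

\begin{theorem}\label{thm:disagree}
Suppose $\nu$ has a density lying between two positive multiples of $(1+|z|)^{-d-\alpha}$, where $0<\alpha<d$. Let each $\cI_i$ be generated by $x_i$, and fix $q\in(1/2,1)$. There is an event $E$ such that, on a set of positive measure, $\pi_A^n=q$ and $\pi_B^n=1-q$ for all $n\ge1$.
\end{theorem}

In particular, with multivariate Student noise, all dialogues reach consensus almost everywhere if and only if there are at least $d$ degrees of freedom. Cauchy noise guarantees consensus on the line, but not in the plane.

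\section{Discussion}\label{sec:5}

We isolate the role of incentives, consider more general trading arrangements, and note what remains open.
\vspace{0.1in}

\noindent\textbf{5.1 Verifiable Signals} If signals can be verified, as Example \ref{ex:1} requires, the shape of regular noise no longer matters.

\begin{theorem}
Suppose the noise is regular. If $d\le2$, every individually rational trade is null. If $d\ge3$, there is a strictly agreeable trade, not necessarily incentive compatible.
\end{theorem}

\begin{proof}
Repeat Section \ref{sec:3} with all coordinates placed in the first block, that is, with $k=d$ and $g=0$. Equation \ref{eq:envelope} then follows from Equation \ref{eq:disint} alone, so Lemma \ref{lem:notrade} holds for $2d\le4$ without incentive compatibility. For $d\ge3$, omit the requirement that scores be proper. The drifts again form a subspace. Given a unit vector $e$, the score $\sigma(r,\theta)=\exp(-|r|^2)\tanh(e\cdot(r-\theta))$ has $e\cdot b(\sigma)>0$, so this subspace is $\R^d$. The arguments for Lemmas \ref{lem:contest}, \ref{lem:first}, and \ref{lem:flow} now give a strictly agreeable trade, as in the proof of Theorem \ref{thm:main}.
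\end{proof}

Privacy of signals therefore rescues the No-Trade Theorem in exactly three cases, namely $(d,k)=(3,0)$, $(3,1)$, and $(4,0)$.
\vspace{0.1in}

\noindent\textbf{5.2 Lotteries and Budget Balance} Part (i) of Theorem \ref{thm:main} extends to random transfers with values in fixed compact sets. Let $U_i$ be expected utility over the lottery. Equation \ref{eq:Q} holds with $t_A^2+t_B^2$ replaced by its mean, and the rest of the proof is unchanged. By the revelation principle, Part (i) then covers the Bayesian equilibria of any trading game with such transfers in which each agent is free to stay out.

The trade in Part (ii) may leave a surplus, which a bookmaker could collect without ever making a loss. With lotteries, it can be made exactly zero-sum. For small $t_0$, the points $(u_A(t),u_B(-t))$ with $|t|\le t_0$ form a strictly concave arc through the origin. For small $\beta$, each utility pair in Equation \ref{eq:contest} lies on or below this arc and above its chord. The ray from the left endpoint through the pair meets the arc again, and a lottery between these two points of the arc gives the agents the same expected utilities.
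\vspace{0.1in}

\noindent\textbf{5.3 Open Questions} Symmetry of the noise is used in Lemma \ref{lem:drift} to make the drifts a subspace and not merely a cone. We do not know if Part (ii) of Theorem \ref{thm:main} holds without it. We have not determined the threshold for trade when the noise has heavy tails, when the agents have different noise laws, or when the CPS comes from an unbounded measure that is not flat. Finally, our trades are specially designed contracts with small stakes. Whether a flat prior can generate speculation in a competitive market is a separate question.

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand\thelemma{A.\arabic{lemma}}

\section*{Appendix}

This appendix proves Theorems \ref{thm:agree} and \ref{thm:disagree}. Let $D=\ep_B-\ep_A$. An agent with signal $x$ regards the other agent's signal as distributed like $x+D$.

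\begin{lemma}\label{lem:A}
Suppose $\Prob(|\ep|>r)=O(r^{-d})$. Let $\gamma>0$, and let $X$ be a function on $\Omega$ with $|X|\le1$ such that, for almost every $x$:
\begin{equation}
\E_A\bigl[X-\gamma|X|\bigm|x\bigr]\ge0,\qquad\E_B\bigl[X+\gamma|X|\bigm|x\bigr]\le0.
\end{equation}
Then $X=0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be integrable on $\R^d$, and write $a=\phi(x_A)$ and $b=\phi(x_B)$. Equation \ref{eq:disint} gives $\gamma\int(a+b)|X|\,d\mu\le\int(a-b)X\,d\mu$. With $\lambda=1+\gamma/2$, we have:
\begin{equation}
|a-b|\le\tfrac\gamma2(a+b)+(a-\lambda b)^++(b-\lambda a)^+.
\end{equation}
Using $|X|\le1$ and the symmetry between the agents, we obtain:
\begin{equation}\label{eq:A}
\frac\gamma2\int(a+b)|X|\,d\mu\le2\int\phi(x)\,\Prob\bigl(\phi(x)>\lambda\phi(x+D)\bigr)\,dx.
\end{equation}

Take $0<\beta\le1/2$ small enough that $L=\lambda^{1/\beta}\ge2$. Let $R=\exp(1/\beta^2)$ and:
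\begin{equation}
\phi(x)=\min\bigl\{1,\;|x|^{-\beta},\;R^{-\beta}(R/|x|)^{d+1}\bigr\}.
\end{equation}
The third term is the minimum exactly when $|x|\ge R$. Suppose $y=x+D$ and $\phi(x)>\lambda\phi(y)$. If $|y|<R$, then $\phi(y)=|y|^{-\beta}$, so that $|y|>L\max(1,|x|)$ and $|D|>\frac L2\max(1,|x|)$. If $|y|\ge R$, then $|y|>\lambda^{1/(d+1)}|x|$, so that $|D|>c|y|\ge c\max(R,|x|)$ with $c=1-\lambda^{-1/(d+1)}$. Since $\Prob(|D|>r)\le Cr^{-d}$, the right-hand side of Equation \ref{eq:A} is at most:
\begin{equation}
CL^{-d}\int\max(1,|x|)^{-d-\beta}\,dx+C\int\phi(x)\max(R,|x|)^{-d}\,dx\le C\bigl(\beta^{-1}\lambda^{-d/\beta}+R^{-\beta}\bigr),
\end{equation}
with $C$ independent of $\beta$. As $\beta\to0$, this bound tends to $0$ and $\phi\to1$ pointwise. Fatou's lemma gives $\int|X|\,d\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:agree}]
We first make a claim. Suppose an event $G$ belongs to both $\cI_A$ and $\cI_B$ up to null sets, and that $\mu(E\mid\cI_A)\ge q+\gamma$ and $\mu(E\mid\cI_B)\le q-\gamma$ on $G$, where $q\in[0,1]$ and $\gamma>0$. Then $\mu(G)=0$. To see this, let $X=1_G(1_E-q)$. Its conditional expectation given $\cI_A$ is at least $\gamma1_G$, and given $\cI_B$ is at most $-\gamma1_G$. Since $|X|\le1_G$, conditioning down to the signals verifies the hypotheses of Lemma \ref{lem:A}. Hence $X=0$, and so $\gamma1_G\le0$, almost everywhere. The claim also holds with the agents interchanged.

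For Part (i), let $A^\infty=\bigcap_nA^n\in\cI_A$ and $B^\infty=\bigcap_nB^n\in\cI_B$. Since $A^\infty\subseteq C_A(B^n)$, the set $A^\infty\setminus B^n$ is null for every $n$. Thus $A^\infty\setminus B^\infty$ is null, and so is $B^\infty\setminus A^\infty$. It follows that $C^\infty$ belongs to both $\sigma$-fields up to null sets. If $q_A\ne q_B$, the claim gives $\mu(C^\infty)=0$.

For Part (ii), we use martingale convergence, as in Nielsen (1984). Let $\cI_i^\infty$ be generated by all the $\cI_i^n$. Each set $\{|x_i|\le m\}$ lies in $\cI_i^0$ and has finite measure. Working on these sets, we get $\pi_i^n\to\mu(E\mid\cI_i^\infty)$ almost everywhere. The functions $\pi_i=\limsup_n\pi_i^n$ are measurable for both $\cI_A^\infty$ and $\cI_B^\infty$. Apply the claim, with these $\sigma$-fields, to the events $\{\pi_A\ge q+\gamma,\ \pi_B\le q-\gamma\}$ for rational $q$ and $\gamma$. This gives $\pi_A\le\pi_B$ almost everywhere. The reverse inequality is symmetric.
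\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disagree}]
We arrange for the first announcements to place the agents in a two-envelope situation. The density of $D$ also lies between two positive multiples of $(1+|z|)^{-d-\alpha}$. For the lower bound, restrict the convolution to $|\ep_A|\le1$. For the upper bound, note that one of $|\ep_A|,|\ep_B|$ is at least $|D|/2$.

Fix $L\ge4$ and define shells $K_n=\{L^n\le|z|\le2L^n\}$ for $n\ge1$. Let $Y_A$ be the union of the odd-numbered shells and $Y_B$ the union of the even-numbered ones. For $x\in K_n$, with constants independent of $L,m,n,x$:
\begin{equation}
\Prob(x+D\in K_m)\asymp
\begin{cases}
L^{-m\alpha}&\text{if }m>n,\\
L^{md-n(d+\alpha)}&\text{if }m<n.
\end{cases}
\end{equation}
Let $p(x)$ be the probability that $x+D$ lies in a shell of parity opposite to $n$. Let $P_x$ be the law of $x+D$ conditional on this event, and let $\eta(x)=P_x(\{y:|y|<|x|\})$. Summing geometric series gives $p(x)\le CL^{-\alpha}$ and $\eta(x)\le CL^{\alpha-d}$. Since $\alpha<d$, we can fix $L$ so that $p\le1/4$ and $\eta\le1-q$ on $Y_A\cup Y_B$.

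Define a function $a$ on $K_1,K_2,\dots$ successively by:
\begin{equation}\label{eq:a}
\bigl(1-\eta(x)\bigr)a(x)-\int_{|y|<|x|}a(y)\,P_x(dy)=q-\tfrac12.
\end{equation}
By induction $0\le a\le1/2$, because $q-\frac12+\frac\eta2\le\frac{1-\eta}2$. Also let $b=(\frac23-qp)/(1-p)$, which lies in $[1/2,1]$. Now define a function with values in $[0,1]$ by:
\begin{equation}
f(x_A,x_B)=
\begin{cases}
\frac12+a(x_A)&\text{if }x_A\in Y_A,\ x_B\in Y_B,\ |x_A|<|x_B|,\\
\frac12-a(x_B)&\text{if }x_A\in Y_A,\ x_B\in Y_B,\ |x_A|>|x_B|,\\
b(x_A)&\text{if }x_A\in Y_A,\ x_B\notin Y_B,\\
1-b(x_B)&\text{if }x_A\notin Y_A,\ x_B\in Y_B,\\
\frac12&\text{otherwise}.
\end{cases}
\end{equation}
Given both signals, $\theta$ has a density. Let $U$ be the conditional distribution function of its first coordinate, evaluated at that coordinate. Then $U$ is uniform on $[0,1]$ given both signals, so the event $E=\{U\le f(x_A,x_B)\}$ has conditional probability $f(x_A,x_B)$.

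Let $G=\{x_A\in Y_A,\ x_B\in Y_B\}$, which has positive measure. By Equation \ref{eq:a}, the probability of $E$ given $G$ and $x_A$ is $q$, and its probability given $G$ and $x_B$ is $1-q$. By the choice of $b$, we get $\pi_A^0=2/3$ when $x_A\in Y_A$, and $\pi_B^0=1/3$ when $x_B\in Y_B$. If $x_A\notin Y_A$, then $f\le1/2$ and so $\pi_A^0\le1/2$. If $x_B\notin Y_B$, then $f\ge1/2$ and so $\pi_B^0\ge1/2$. The first announcements are therefore $(2/3,1/3)$ exactly on $G$. On $G$, each agent learns that $G$ has occurred and nothing more, so the next announcements are $q$ and $1-q$. These are constant on $G$ and convey no further information there. By induction, they are repeated forever.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Aumann, R. (1976), ``Agreeing to Disagree,'' \textit{Annals of Statistics}, 4, 1236--1239.
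\item Blanchard, G., M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. M\"uller (2006), ``In Search of Non-Gaussian Components of a High-Dimensional Distribution,'' \textit{Journal of Machine Learning Research}, 7, 247--282.
\item Blyth, C. (1951), ``On Minimax Statistical Decision Procedures and Their Admissibility,'' \textit{Annals of Mathematical Statistics}, 22, 22--42.
\item Brown, L. (1971), ``Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems,'' \textit{Annals of Mathematical Statistics}, 42, 855--903.
\item Eaton, M. (1992), ``A Statistical Diptych: Admissible Inferences -- Recurrence of Symmetric Markov Chains,'' \textit{Annals of Statistics}, 20, 1147--1179.
\item Feinberg, Y. (2000), ``Characterizing Common Priors in the Form of Posteriors,'' \textit{Journal of Economic Theory}, 91, 127--179.
\item Geanakoplos, J., and H. Polemarchakis (1982), ``We Can't Disagree Forever,'' \textit{Journal of Economic Theory}, 28, 192--200.
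\item Hellman, Z. (2014), ``Countable Spaces and Common Priors,'' \textit{International Journal of Game Theory}, 43, 193--213.
\item Johnstone, I. (1988), ``On Inadmissibility of Some Unbiased Estimates of Loss,'' in \textit{Statistical Decision Theory and Related Topics IV}, Vol.~1, Springer, 361--379.
\item Kilgour, D. M., and Y. Gerchak (2004), ``Elicitation of Probabilities Using Competitive Scoring Rules,'' \textit{Decision Analysis}, 1, 108--113.
\item Lehrer, E., and D. Samet (2014), ``Belief Consistency and Trade Consistency,'' \textit{Games and Economic Behavior}, 83, 165--177.
\item Milgrom, P., and I. Segal (2002), ``Envelope Theorems for Arbitrary Choice Sets,'' \textit{Econometrica}, 70, 583--601.
\item Milgrom, P., and N. Stokey (1982), ``Information, Trade and Common Knowledge,'' \textit{Journal of Economic Theory}, 26, 17--27.
\item Mitidieri, E., and S. Pohozaev (2001), ``A Priori Estimates and Blow-Up of Solutions to Nonlinear Partial Differential Equations and Inequalities,'' \textit{Proceedings of the Steklov Institute of Mathematics}, 234.
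\item Morris, S. (1994), ``Trade with Heterogeneous Prior Beliefs and Asymmetric Information,'' \textit{Econometrica}, 62, 1327--1347.
\item Morris, S., and H. S. Shin (2002), ``Social Value of Public Information,'' \textit{American Economic Review}, 92, 1521--1534.
\item Morris, S., and H. S. Shin (2003), ``Global Games: Theory and Applications,'' in \textit{Advances in Economics and Econometrics}, Vol.~1, Cambridge University Press, 56--114.
\item Nalebuff, B. (1989), ``The Other Person's Envelope Is Always Greener,'' \textit{Journal of Economic Perspectives}, 3, 171--181.
\item Nielsen, L. (1984), ``Common Knowledge, Communication, and Convergence of Beliefs,'' \textit{Mathematical Social Sciences}, 8, 1--14.
\item R\'enyi, A. (1955), ``On a New Axiomatic Theory of Probability,'' \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 285--335.
\item Stein, C. (1956), ``Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution,'' in \textit{Proceedings of the Third Berkeley Symposium}, Vol.~1, 197--206.
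\item Yang, E., and A. Brandenburger (2026), ``Conditional Probability Spaces and the Structure of Agreement,'' arXiv:2605.30017.
\end{list}

\end{document}
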